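\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[paper=letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}

\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\nnR}{\mathbb{R}_{\geq 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RSet}{\mathtt{R}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\rung}{rung}

\title{The Query Cost of the Law of Demand\\ for Submodular and Linear Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a non-negative monotone submodular function $g$ and a linear function $\ell$, the guess free algorithm of Feldman~\cite{F21} finds a solution of value $(1-e^{-1})\cdot g(OPT)+\ell(OPT)$, up to a small error. An exact maximizer $x(\ell)$ of the sum also obeys the \emph{law of demand}: $(\ell-\ell')\cdot(x(\ell)-x(\ell'))\geq 0$. We show that, in the value oracle model, asking for this property even in expectation leaves almost nothing of the guarantee. Fix $\eta>0$, and consider a cardinality constraint with a large bound $k$ over a ground set whose size $n$ is a large enough polynomial in $k$. For every $t\in[k^\eta,k]$, an algorithm that obeys the law and guarantees $\frac tk\cdot g(OPT)+\ell(OPT)$ needs more than $2^{t/k^\eta}$ queries. This is nearly tight, since querying all sets of at most $t$ elements gives the coefficient $(1-e^{-1})\frac tk$. The same construction shows that every polynomial time algorithm with a constant coefficient is ill conditioned. On some instance, increasing each entry of $\ell$ by at most an $O(1/\log n)$ fraction of the largest singleton value \emph{decreases} the expected value of its output by a constant fraction of the maximum of $g$.

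\medskip
\noindent\textbf{Keywords:} submodular maximization, law of demand, sensitivity, query complexity
\end{abstract}

\section{Introduction}

Many objectives consist of a benefit with diminishing returns and an additive reward or cost. They are modeled by the following problem: given a non-negative monotone submodular function $g\colon 2^\cN\to\nnR$, a linear function $\ell$ and a polytope $P\subseteq[0,1]^\cN$, maximize $G(x)+\ell(x)$ over $P$, where $G$ is the multilinear extension of $g$. Sviridenko, Vondr\'ak and Ward~\cite{SVW17} discovered that the loss of $1-e^{-1}$, which is unavoidable for $g$~\cite{NW78}, need not affect $\ell$. Up to a small error, one can obtain $(1-e^{-1})\cdot g(OPT)+\ell(OPT)$, where $OPT$ is a best integral solution. Their algorithm guesses $\ell(OPT)$. Feldman~\cite{F21} removed the guess by letting the weight of $g$ change over time, and his error term does not depend on $\ell$ at all.

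In terms of value, then, the linear component is handled as well as an exact optimizer would handle it. One may hope that the algorithm can also be made to \emph{react} to this component like an exact optimizer. The most basic property of an exact maximizer $x(\ell)$, obtained by adding two optimality conditions, is
\begin{equation}\label{eq:law}
(\ell-\ell')\cdot\bigl(x(\ell)-x(\ell')\bigr)\geq 0\qquad\text{for all }\ell,\ell'\enspace.
\end{equation}
When $-\ell$ is a vector of prices, this is the law of demand: purchases do not move in the direction in which prices rise. It is called weak monotonicity in mechanism design and operator monotonicity in optimization. A second basic property is that the optimal value is stable. If solutions have at most $k$ elements, then it changes by at most $k\cdot\|\ell-\ell'\|_\infty$.

There are two reasons for optimism about~\eqref{eq:law}. First, Deng et al.~\cite{DKMPVZ24} turned the discrete version~\cite{HFWK19} of Feldman's algorithm into a truthful procurement auction for sellers that own one element each. Thus, that algorithm satisfies~\eqref{eq:law} whenever only one price changes. Second, if $g$ is a sum of weighted matroid rank functions, then $G(\one-e^{-x})$ is concave~\cite{DRY11}, and the maximizer of $G(\one-e^{-x})+\ell(x)$ has both Property~\eqref{eq:law} and the optimal coefficient $1-e^{-1}$. This raises the question of how much of the guarantee of~\cite{F21} is compatible with~\eqref{eq:law} for a general function $g$.

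\subsection{Our Results}

We show that, when $g$ is given by a value oracle, almost none of it is. Consider a cardinality constraint with bound $k$, and allow randomized algorithms with fractional outputs that satisfy~\eqref{eq:law} only in expectation. Querying all sets of size at most $t$ gives such an algorithm with the coefficient $(1-e^{-1})\cdot t/k$ in place of $1-e^{-1}$. We prove that, for every constant $\eta>0$ and every $t\geq k^\eta$, the coefficient $t/k$ requires more than $2^{t/k^\eta}$ queries, already on a ground set of size polynomial in $k$ (Theorem~\ref{thm:law}). Hence, as a function of $k$, the best coefficient attainable in polynomial time is $k^{-1+o(1)}$. The lower bound also applies to the unconstrained problem, where it limits the coefficient to $n^{-\Omega(1)}$ for a ground set of size $n$.

The law fails by a constant margin, and for very mild price changes. For every algorithm that beats the above trade-off there is an instance in which the prices of some elements rise by almost the same, arbitrarily small, percentage, and the expected spending on these elements jumps by a fixed percentage (Theorem~\ref{thm:spending}). Stability of the value fails too. For every polynomial time algorithm with a constant coefficient, the expected value of the output can change by $\Omega(\log n)\cdot k\cdot\|\ell-\ell'\|_\infty$ (Theorem~\ref{thm:value}). This last result assumes no monotonicity of any kind. We do not know whether its factor $\log n$ is tight.

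The main difficulty is that~\eqref{eq:law} provides no potential function. The map $\ell\mapsto(\frac12+\ell_2,\frac12-\ell_1)$, for example, obeys it but is not a gradient. In particular, the law says very little about what happens when some elements become prohibitively expensive. We therefore construct a sequence of instances along which prices barely move, while a small number of queries cannot tell that the function has changed between one instance and the next. The instances are based on a chain of sets of geometrically growing sizes. The prices reveal every second set of the chain, and a slight change in them switches from revealing the even sets to revealing the odd ones. This switch suffices to change the apparent value of the cheap elements by a constant factor. After logarithmically many switches they are nearly worthless. The sequence can be traversed in both directions, and we exploit this to amplify the resulting bound until it is nearly tight.

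\subsection{Additional Related Work}

The closest earlier work is that of Dughmi and Vondr\'ak~\cite{DV11}. Extending a result of Dobzinski~\cite{D11}, they proved that truthful-in-expectation mechanisms for submodular combinatorial auctions lose a polynomial factor in the value oracle model. We take from them the idea of applying a symmetry gap~\cite{V13} repeatedly. In their setting the submodular function is private, and truthfulness relates the outputs for different submodular functions. Here nothing is assumed about the dependence of the output on $g$, and there are no payments.

Property~\eqref{eq:law} holds for every algorithm that is truthful in expectation with respect to $\ell$, and for every algorithm that exactly maximizes the sum of $\ell$ and a relaxation of $g$. It implies truthfulness for deterministic rules with finitely many outcomes on a convex domain~\cite{SY05}, but not for randomized or fractional rules~\cite{AK14}. If the property is not required, then the coefficient $1-e^{-1}$ can also be obtained by cutting planes~\cite{BNW25}, and it is optimal even without a constraint~\cite{BF22}.

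Our construction borrows two more devices. Hiding a set by taking a minimum of simple functions goes back to~\cite{GHIM09,SF11}, and layers of geometrically changing sizes appear in lower bounds on adaptivity~\cite{BS18,LLV20}.

\section{Preliminaries}\label{sec:preliminaries}

This section fixes the model and states the results formally. Let $\cN$ be a ground set of size $n$, and let $\one_S$ be the characteristic vector of $S\subseteq\cN$. For a vector $p\in\bR^\cN$ we write $p(S)=\sum_{u\in S}p_u$. For $x\in[0,1]^\cN$, the random set $\RSet(x)$ includes each element $u$ independently with probability $x_u$, and $G(x)=\bE[g(\RSet(x))]$. We write $g(u\mid S)=g(S\cup\{u\})-g(S)$ and $m=\max_u g(u\mid\varnothing)$. The cardinality polytope is $P_k=\{x\in[0,1]^\cN: x(\cN)\leq k\}$. We call a polytope $P\subseteq[0,1]^\cN$ \emph{$k$-rich} if it contains $\one_S$ for every set $S$ of size $k$. Both $P_k$ and $[0,1]^\cN$ are $k$-rich.

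A \emph{solver} for $P$ is a randomized algorithm that gets a vector $\ell\in\bR^\cN$ and a value oracle for a non-negative monotone submodular function $g$, and outputs a vector $x\in P$. We bound only its worst case number of queries. Let $\bar x(g,\ell)=\bE[x]$ and $\val(g,\ell)=\bE[G(x)+\ell\cdot x]$. The solver has \emph{coefficient} $\alpha\in[0,1]$ if on every input
\[
\val(g,\ell)\geq\alpha\cdot g(OPT)+\ell(OPT)-m\enspace,
\]
where $OPT$ maximizes $g(S)+\ell(S)$ subject to $\one_S\in P$. The algorithm of~\cite{F21} is a polynomial time solver with coefficient $1-e^{-1}$.\footnote{Its guarantee is stated in~\cite{F21} as holding with high probability. The sampling errors enter the analysis additively, so the guarantee holds in expectation as well.} A solver \emph{obeys the law of demand} if, for every $g$, the map $\ell\mapsto\bar x(g,\ell)$ satisfies~\eqref{eq:law}.

\begin{theorem}\label{thm:law}
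For every $\eta\in(0,1)$ there is a constant $c$ such that the following holds for all large enough $k$, all $n\geq k^c$ and all $t\in[k^\eta,k]$. A solver for a $k$-rich polytope that has coefficient $t/k$ and obeys the law of demand makes more than $2^{t/k^\eta}$ queries.
\end{theorem}

The nearly matching upper bound uses only standard tools, and is proved in Appendix~\ref{app:enumeration}.

\begin{observation}\label{obs:enumeration}
For all integers $1\leq t\leq k$ there is a solver for $P_k$ that runs in time $n^{O(t)}$, obeys the law of demand and has coefficient $(1-e^{-1})\cdot t/k$.
\end{observation}

We derive Theorem~\ref{thm:law} from a stronger statement. Given prices $p\in\nnR^\cN$, the \emph{spending} of a solver on a set $U$ is $\sigma_U(g,p)=\sum_{u\in U}p_u\cdot\bar x_u(g,-p)$.

\begin{theorem}\label{thm:spending}
For every $\eta\in(0,1)$ there is $\gamma\in(0,1)$ such that for all constants $1<\mu<\nu\leq1+\gamma$ there is a constant $c$ with the following property. Let $k$ be large enough, $n\geq k^c$ and $t\in[k^\eta,k]$. For every solver for a $k$-rich polytope that has coefficient $t/k$ and makes at most $2^{t/k^\eta}$ queries, there are a non-negative monotone submodular function $f$, a set $U$ and positive price vectors $p,p'$ that agree outside $U$, such that
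\[
\mu\leq p'_u/p_u\leq\nu\quad\text{for all }u\in U\qquad\text{and}\qquad\sigma_U(f,p')>(1+\gamma)\cdot\sigma_U(f,p)\enspace.
\]
\end{theorem}

Note that $\gamma$ does not shrink as $\mu$ and $\nu$ approach $1$. Our last theorem concerns the value of the output.

\begin{theorem}\label{thm:value}
For every $\alpha\in(0,1]$ there is $c>0$ such that the following holds for all large enough $n$ and $k=\lfloor n^{1/4}\rfloor$. For every solver for $P_k$ that has coefficient $\alpha$ and makes at most $2^{k^{1/3}}$ queries, there are a monotone submodular function $f\colon2^\cN\to[0,k]$ with $m=1$ and vectors $\ell,\ell'\in[-1,0]^\cN$ such that
\[
0\leq\ell'_u-\ell_u\leq\frac{40}{\log_2n}\quad\text{for all }u\in\cN\qquad\text{and}\qquad\val(f,\ell')\leq\val(f,\ell)-ck\enspace.
\]
\end{theorem}

We use the approximation guarantee only through the next observation.

\begin{observation}\label{obs:guarantee}
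Suppose that $g\leq k$, $m=1$, and $S$ is a set with $|S|=g(S)=k$. Then a solver with coefficient $\alpha$ for a $k$-rich polytope has $\val(g,-p)\geq\alpha k-p(S)-1$.
\end{observation}
\begin{proof}
Since $S$ is feasible,
\[
\alpha\cdot g(OPT)-p(OPT)\geq g(OPT)-p(OPT)-(1-\alpha)k\geq k-p(S)-(1-\alpha)k\enspace.\qedhere
\]
\end{proof}

We also need two known lemmata. The first goes back to Lov\'asz~\cite{L83}.

\begin{lemma}\label{lem:min}
Let $T_1,\dotsc,T_q$ be monotone submodular functions such that $T_i(u\mid S)$ is non-increasing in $i$ for every $S$ and $u\notin S$. Then $\min_iT_i$ is monotone and submodular.
\end{lemma}
\begin{proof}
Monotonicity is clear. Let the minimum be attained by $T_i$ at $S$ and by $T_{i'}$ at $S'$, where $i\leq i'$ without loss of generality. Then
\[
T_{i'}(S\cup S')-T_{i'}(S')\leq T_{i'}(S)-T_{i'}(S\cap S')\leq T_i(S)-T_i(S\cap S')\enspace.
\]
Thus, $T_i(S)+T_{i'}(S')\geq T_{i'}(S\cup S')+T_i(S\cap S')$, which gives the submodular inequality.
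\end{proof}

\begin{lemma}\label{lem:tail}
Let $X$ be a uniformly random subset of a finite set $V$ having a prescribed size of at most $\theta|V|$. For every $S\subseteq V$ and $\tau>0$, $\Pr[|S\cap X|>(e-1)\theta|S|+\tau/2]\leq e^{-\tau/2}$.
\end{lemma}
\begin{proof}
By~\cite[Theorem~4]{H63}, the expectation of a convex function of a sample sum is no larger without replacement than with replacement. Hence, $\bE[e^{|S\cap X|}]\leq(1+(e-1)\theta)^{|S|}\leq e^{(e-1)\theta|S|}$. Now apply Markov's inequality.
\end{proof}

\section{Construction}\label{sec:construction}

The construction is based on a sequence of concave functions $\psi_0,\psi_1,\dotsc$ that decays geometrically, and in which every two consecutive members are restrictions of one function of two variables. Call $\Psi\colon\nnR^2\to\nnR$ \emph{tame} if, for both standard unit vectors $\mathbf e$ and every $z\geq0$, the increment $\Psi(v+z\mathbf e)-\Psi(v)$ belongs to $[0,z]$ and is non-increasing in each coordinate of $v$. If $\Psi$ is tame and $A$ is a set, then $S\mapsto\Psi(|S\cap A|,|S\setminus A|)$ is submodular and has marginals in $[0,1]$. The following lemma is proved in Appendix~\ref{app:profiles}.

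\begin{lemma}\label{lem:profiles}
There is an absolute constant $\beta\in(\frac12,1)$ such that for every $k\geq1$ there are non-decreasing concave $1$-Lipschitz functions $\psi_j\colon\nnR\to\nnR$ and tame functions $\Psi_j$, for $j=0,1,2,\dotsc$, satisfying
\begin{enumerate}
\item[(a)] $\psi_0(y)=\min\{y,k\}$ and $\psi_j(y)\leq\beta^j\sqrt{ky}$;
\item[(b)] $\Psi_j(a,b)=\psi_j(a+b)$ if $2b\leq a$, and $\Psi_j(a,b)=\psi_{j+1}(a+b)$ if $2a\leq b$.
\end{enumerate}
\end{lemma}

Fix positive integers $k,h,M,\tau$, and let $L=h+2M$ and $\Lambda=4(M+1)\tau$. A \emph{block} of \emph{scale} $s$, for an integer $s\geq k$, is a set $B\subseteq\cN$ of size $4k\cdot32^Ls$. A \emph{chain} in $B$ is a sequence
\[
Y_0\subset Y_1\subset\dots\subset Y_L\subset B\qquad\text{with}\qquad|Y_i|=32^is\enspace.
\]
A block with a chain can be viewed at any \emph{level} $j\in\{0,\dotsc,h\}$. The view at level $j$ depends only on the sets whose indices are in $I_j=\{j,j+2,\dotsc,j+2M\}$. It consists of the function
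\[
g_j^B(S)=\min\Bigl\{k,\;|S|,\;\min_{i\in I_j}\bigl[\psi_j(|S\cap Y_i|)+|S\setminus Y_i|+(i+1)\Lambda\bigr]\Bigr\}\qquad(S\subseteq B)
\]
and the numbers
\[
\rung_j(u)=|\{i\in I_j:u\notin Y_i\}|\in\{0,\dotsc,M+1\}\qquad(u\in B)\enspace.
\]
The price of an element will be a slowly increasing function of its rung.

\begin{observation}\label{obs:levels}
For every $S\subseteq B$, $u\in B$ and $j<h$,
\begin{enumerate}
\item[(a)] $g_0^B(S)=\min\{k,|S|\}$;
\item[(b)] $g_h^B(S)\leq\beta^h\sqrt{k|S\cap Y_L|}+|S\setminus Y_L|+(L+1)\Lambda$, and $\rung_h$ equals $M+1$ on $B\setminus Y_L$;
\item[(c)] $\rung_j(u)-\rung_{j+1}(u)\in\{0,1\}$.
\end{enumerate}
\end{observation}
\begin{proof}
Parts (a) and (b) follow from Lemma~\ref{lem:profiles}(a), since $L$ is the largest index in $I_h$. Part (c) holds because the sets $Y_i$ are nested and the indices of $I_j$ and $I_{j+1}$ alternate.
\end{proof}

Next, we define for every $j<h$ a single function that looks like $g_j^B$ to an algorithm knowing the rungs of level $j$, and like $g_{j+1}^B$ to an algorithm knowing the rungs of level $j+1$. Define the \emph{shells} $X_j=Y_j$ and $X_i=Y_i\setminus Y_{i-1}$ for $j<i\leq j+2M+1$, and let $A=\bigcup_{i\in I_j}X_i$. For $i\in I_j\cup I_{j+1}$ and $S\subseteq B$, let
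\begin{align*}
T_i(S)&=\Psi_j\bigl(|S\cap Y_i\cap A|,\,|(S\cap Y_i)\setminus A|\bigr)+|S\setminus Y_i|+(i+1)\Lambda\enspace,\\
f_j^B(S)&=\min\Bigl\{k,\;|S|,\;\min_{i\in I_j\cup I_{j+1}}T_i(S)\Bigr\}\enspace.
\end{align*}

\begin{lemma}\label{lem:submodular}
The functions $f_j^B$ and $g_j^B$ are monotone and submodular. They have the value $0$ on the empty set and the value $1$ on singletons.
\end{lemma}
\begin{proof}
In both definitions the term of index $i$ has the form $\varphi(S\cap Y_i)+|S\setminus Y_i|+(i+1)\Lambda$, where $\varphi$ is a submodular function that has marginals in $[0,1]$ and does not depend on $i$. Such a term is monotone and submodular. The marginal of $u\notin S$ with respect to it is $1$ if $u\notin Y_i$, and is $\varphi(u\mid S\cap Y_i)$ otherwise. This is non-increasing in $i$. Thus, Lemma~\ref{lem:min} applies when we list $|S|$ first and the constant $k$ last. The second claim holds since $\Lambda\geq1$.
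\end{proof}

The following lemma is the core of the construction.

\begin{lemma}\label{lem:hiding}
Let $j<h$ and $j^*\in\{j,j+1\}$. Choose a uniformly random chain in $B$, and condition on the sets $Y_i$ with $i\in I_{j^*}$. For every fixed $S\subseteq B$,
\[
\Pr\bigl[f_j^B(S)\neq g_{j^*}^B(S)\bigr]\leq(M+1)e^{-\tau/2}\enspace.
\]
\end{lemma}
\begin{proof}
Call the indices of $I_{j^*}$ \emph{visible}, and the other $M+1$ indices of $I_j\cup I_{j+1}$ \emph{hidden}. Every hidden index $i$ is followed by the visible index $i+1$, with one exception: the index $j+2M+1$ when $j^*=j$. We call that index \emph{exceptional}. Let $z_i=|S\cap X_i|$.

If $i$ is hidden and not exceptional, then the conditioning determines $X_i\cup X_{i+1}$, and $X_i$ is a uniformly random subset of this union of relative size at most $1/32$. We require that
\begin{equation}\label{eq:typical}
z_i\leq z_{i+1}/16+\tau\enspace.
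\end{equation}
A violation implies $z_i>(z_i+z_{i+1})/17+\tau/2$. Since $(e-1)/32<1/17$, Lemma~\ref{lem:tail} bounds its probability by $e^{-\tau/2}$. If $i$ is exceptional, then $X_i$ is a uniformly random subset of $B\setminus Y_{i-1}$ of relative size at most $1/(4k)$. In this case we require that
\begin{equation}\label{eq:top}
z_i\leq|S\setminus Y_{i-1}|/(2k)+\tau/2\enspace,
\end{equation}
which also fails with probability at most $e^{-\tau/2}$. It remains to show that these $M+1$ requirements imply $f_j^B(S)=g_{j^*}^B(S)$.

Let $v_i\in\nnR^2$ be the argument of $\Psi_j$ in $T_i(S)$. One of its coordinates counts the elements of $S\cap Y_i$ in visible shells, and the other counts those in hidden shells. We denote these two coordinates of a vector $v$ by $v^+$ and $v^-$, respectively, and the corresponding unit vectors by $\mathbf e^+$ and $\mathbf e^-$. For both values of $j^*$, Lemma~\ref{lem:profiles}(b) says that
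\begin{equation}\label{eq:cone}
\Psi_j(v)=\psi_{j^*}(v^++v^-)\qquad\text{whenever }2v^-\leq v^+\enspace.
\end{equation}
Summing~\eqref{eq:typical} over the hidden indices below a visible index $i$ gives
\begin{equation}\label{eq:prefix}
v_i^-\leq v_i^+/16+\Lambda/4\enspace.
\end{equation}

\emph{Visible indices.} Let $i$ be visible. If $|S\cap Y_i|\leq\Lambda$, then both $T_i(S)$ and the term of index $i$ in $g_{j^*}^B(S)$ are at least $|S|$. Otherwise, \eqref{eq:prefix} gives $v_i^-\leq\frac5{16}|S\cap Y_i|\leq\frac13|S\cap Y_i|$, and the two terms are equal by~\eqref{eq:cone}. Therefore, dropping the hidden terms from $f_j^B(S)$ yields exactly $g_{j^*}^B(S)$. We complete the proof by showing that no hidden term is below the minimum of the remaining ones.

\emph{Hidden indices.} Let $D(v)=v^++v^--\Psi_j(v)$. Since $\Psi_j$ is tame, an increment of $D$ over a step of length $z$ along an axis belongs to $[0,z]$ and is non-decreasing in the starting point. We have
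\[
T_i(S)=|S|-D(v_i)+(i+1)\Lambda\enspace.
\]
Extend this formula to $i=j-1$ by setting $v_{j-1}=0$. Then $T_{j-1}(S)\geq|S|$, and~\eqref{eq:prefix} holds for $j-1$ as well. Now let $i$ be hidden, and write $z=z_i$, so that $v_i=v_{i-1}+z\mathbf e^-$. If $z\leq\Lambda$, then $T_i(S)\geq T_{i-1}(S)$ and we are done. Assume therefore that $z>\Lambda$.

If $i$ is exceptional, then~\eqref{eq:top} forces $|S\setminus Y_{i-1}|>2k$. Using~\eqref{eq:top} once more,
\[
T_i(S)\geq|S\setminus Y_{i-1}|-z+\Lambda\geq|S\setminus Y_{i-1}|/2\geq k\enspace.
\]
If $i$ is not exceptional, then~\eqref{eq:typical} gives $z_{i+1}\geq16(z-\tau)\geq7z$. Let $w=v_i+6z\mathbf e^+$. By~\eqref{eq:prefix}, $v_{i-1}^-\leq v_{i-1}^+/2+z$, and so $2(w^-+z)\leq v_{i-1}^++6z=w^+$. Hence, \eqref{eq:cone} applies to both $w+z\mathbf e^-$ and $w+z\mathbf e^+$, and $D$ has the same value at these two points. Consequently,
\[
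D(v_i)-D(v_{i-1})\leq D(w+z\mathbf e^-)-D(w)=D(w+z\mathbf e^+)-D(w)\leq D(v_{i+1})-D(v_i)\enspace,
\]
where the first inequality uses $v_{i-1}\leq w$, and the last uses $v_i\leq w$, $w+z\mathbf e^+\leq v_{i+1}$ and the monotonicity of $D$. This means that $T_i(S)\geq\frac12[T_{i-1}(S)+T_{i+1}(S)]$, as needed.
\end{proof}

We now assemble blocks into instances. A \emph{configuration} is a non-empty collection of disjoint blocks, in which every block $B$ has a level $j(B)$ and a list of prices, one for each rung. It defines a random instance $(g,p)$ as follows. Draw independent uniformly random chains in the blocks, and let
\[
g(S)=\min\Bigl\{k,\;\sum_Bg_{j(B)}^B(S\cap B)\Bigr\}\enspace.
\]
An element $u\in B$ gets the price listed for $\rung_{j(B)}(u)$, and elements outside the blocks get the price~$1$.

Two configurations with the same blocks are \emph{adjacent} if, for some $j$, certain blocks (the \emph{moving} ones) all have level $j$ in one configuration and level $j+1$ in the other, while every other block has the same level and price list in both. We use the same chains for both configurations. Their \emph{bridge} is the function $f$ obtained from the above formula by using $f_j^B$ for every moving block $B$. By Lemma~\ref{lem:submodular}, both $g$ and $f$ are monotone and submodular, take values in $[0,k]$ and have $m=1$.

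\begin{corollary}\label{cor:coupling}
Let $f$ be the bridge of two adjacent configurations with at most $r$ moving blocks, and let $(g,p)$ be the instance of either one of them. The executions of a $Q$-query solver on $(g,-p)$ and on $(f,-p)$ can be coupled so that, except with probability
\[
\xi=(Q+1)\cdot r(M+1)e^{-\tau/2}\enspace,
\]
they return the same vector $x$, and a sample of $\RSet(x)$ has the same value under $f$ and $g$. The probability is over the chains as well.
\end{corollary}
\begin{proof}
Use the same random bits in both executions and for sampling $\RSet(x)$. Condition on these bits and, in every block $B$, on the sets $Y_i$ with $i\in I_{j(B)}$. This determines $g$ and $p$, and hence also the queries and the sample of the execution on $(g,-p)$. By Lemma~\ref{lem:hiding} and a union bound, $f$ agrees with $g$ on these at most $Q+1$ sets except with probability $\xi$. When it does, the two executions are identical.
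\end{proof}

\section{Lower Bounds}\label{sec:lower}

We start with Theorem~\ref{thm:value}, which needs only one block and one pass through its levels.

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $h$ be the least integer with $\beta^h\leq\alpha/4$, and let $M=\lfloor(\log_2n)/40\rfloor$ and $\tau=\lceil\sqrt k\rceil$. A block of scale $k$ has $4k^2\cdot32^{h+2M}=O(n^{3/4})$ elements, so it fits in $\cN$. Let $(g_j,p^j)$ be the instance in which this is the only block, its level is $j$, and rung $i$ has the price $i/(M+1)$. Let $V_j=\bE[\val(g_j,-p^j)]$, where the expectation is over the chain.

At level $0$ the set $Y_0$ is free and has value $k$. Thus, $V_0\geq\alpha k-1$ by Observation~\ref{obs:guarantee}. At level $h$ every element outside $Y_L$ costs $1$. Thus, Observation~\ref{obs:levels}(b) and Jensen's inequality show that every $x\in P_k$ has an objective value of at most
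\[
\beta^h\sqrt{k\cdot\bE[|\RSet(x)|]}+(L+1)\Lambda\leq\alpha k/4+O(\sqrt k\log^2n)\enspace.
\]
It follows that $V_j-V_{j+1}\geq\alpha k/(2h)$ for some $j<h$.

Let $f$ be the bridge between levels $j$ and $j+1$. All objective values are in $[-k,k]$. Hence, by Corollary~\ref{cor:coupling}, replacing $g_j$ and $g_{j+1}$ with $f$ changes each of $V_j$ and $V_{j+1}$ by at most $2k\xi=o(1)$. Therefore, some chain has $\val(f,-p^j)-\val(f,-p^{j+1})\geq\alpha k/(3h)$. Take $\ell=-p^j$ and $\ell'=-p^{j+1}$. By Observation~\ref{obs:levels}(c), $0\leq\ell'_u-\ell_u\leq1/(M+1)\leq40/\log_2n$ for every $u$.
\end{proof}

We turn to Theorem~\ref{thm:spending}. Given $\eta$, let $d=\lceil8/\eta\rceil$ and $\gamma=\ln(1/\beta)/(12d)$. Given also $\mu$, $\nu$, $k$ and $t$, let
\begin{gather*}
\lambda=\sqrt{\mu\nu}\enspace,\qquad\rho=\sqrt{\nu/\mu}\enspace,\qquad r=\lceil k^{\eta/2}\rceil\enspace,\\
h=\lceil2\log_{1/\beta}k\rceil\enspace,\qquad M=\lceil2\log_\rho k\rceil\enspace,\qquad\tau=\lceil t/k^{2\eta/3}\rceil\enspace.
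\end{gather*}
From here on, asymptotic notation refers to $k\to\infty$ with $\eta,\mu,\nu$ fixed, and is uniform in $t$. For large $k$ we have $h\leq3\ln k/\ln(1/\beta)$, and so
\begin{equation}\label{eq:losses}
\lambda^{2hd}\leq(1+2\gamma)^{2hd}\leq e^{4\gamma hd}\leq k\enspace.
\end{equation}
A block of scale $kr^d$ has $k^{O(1)}$ elements. We choose $c$ so that such a block fits in $\cN$, and fix one. All the blocks used below are subsets of it.

Every block gets a \emph{base price} $\pi\in[k^{-2},k^{-1}]$, and its rung $i$ gets the price $\pi\rho^i$. Thus, all prices are between $k^{-2}$ and $O(k)$, and rung $M+1$ costs at least $1$. For a configuration $\Gamma$ with instance $(g,p)$, let $\sigma_U(\Gamma)=\bE[\sigma_U(g,p)]$.

Fix a solver that satisfies the assumptions of Theorem~\ref{thm:spending}, and suppose towards a contradiction that the conclusion of the theorem fails for it. The next lemma shows that its spending nearly survives a change of level in either direction.

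\begin{lemma}\label{lem:step}
Let $\Gamma$ and $\Gamma'$ be adjacent configurations with at most $r$ moving blocks, and let $U$ be the union of these blocks. Suppose that the base price of every moving block is $\lambda$ times smaller in $\Gamma'$ than in $\Gamma$. If $\sigma_U(\Gamma)\geq k^{-2}$, then $\sigma_U(\Gamma')\geq\sigma_U(\Gamma)/(1+2\gamma)$.
\end{lemma}
\begin{proof}
Let $f$ be the bridge, and let $p^{\mathrm{old}}$ and $p^{\mathrm{new}}$ be the prices of $\Gamma$ and $\Gamma'$, respectively. These prices agree outside $U$. By Observation~\ref{obs:levels}(c), $p_u^{\mathrm{old}}/p_u^{\mathrm{new}}\in[\lambda/\rho,\lambda\rho]=[\mu,\nu]$ for every $u\in U$. Since the conclusion of Theorem~\ref{thm:spending} fails, every choice of the chains satisfies
\[
\sigma_U(f,p^{\mathrm{old}})\leq(1+\gamma)\cdot\sigma_U(f,p^{\mathrm{new}})\enspace.
\]
We take expectations and apply Corollary~\ref{cor:coupling} to both sides. Here $Q\leq2^{\tau/k^{\eta/3}}$ and $\tau\geq k^{\eta/3}$, so $\xi\leq e^{-\tau/4}$. No output spends more than $k^{O(1)}$ on $U$. Hence, each application changes the expected spending by at most $k^{-3}$, and we get
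\[
\sigma_U(\Gamma)-k^{-3}\leq(1+\gamma)\cdot(\sigma_U(\Gamma')+k^{-3})\enspace.
\]
This implies the lemma for large $k$ because $\sigma_U(\Gamma)\geq k^{-2}$.
\end{proof}

Blocks of level $h$ are too poor to satisfy the approximation guarantee. So if all blocks but one have level $h$, and that one has level $0$, the solver must spend on it. By Lemma~\ref{lem:step}, it then spends on \emph{each} of $r$ blocks of level $h$. We can move these $r$ blocks back to level $0$ together, where they form a single larger block, and repeat. The next lemma makes this precise. For $q=0,\dotsc,d$, let
\[
\pi_q=k^{-1}\lambda^{-2hq}\qquad\text{and}\qquad\Delta_q=k^{-1}r^q(1+2\gamma)^{-2hq}\enspace.
\]

\begin{lemma}\label{lem:amplify}
Let $0\leq q\leq d$. Suppose that $\Gamma$ consists of a block $B$ of scale $kr^q$, level $0$ and base price $\pi_q$, together with at most $(d-q)r$ other blocks, all of level $h$. Then $\sigma_B(\Gamma)\geq\Delta_q$.
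\end{lemma}
\begin{proof}
We use induction on $q$. For $q=0$, fix the chains, and let $(g,p)$ be the resulting instance. By Observation~\ref{obs:levels}(b) and the inequality $\beta^{2h}\leq k^{-4}$, every block $B'$ of level $h$ and every $S\subseteq B'$ satisfy
\[
g_h^{B'}(S)-p(S)\leq\max_{y\geq0}\bigl\{\beta^h\sqrt{ky}-k^{-2}y\bigr\}+(L+1)\Lambda\leq1+(L+1)\Lambda\enspace.
\]
The sum of these bounds over at most $dr$ blocks is $O(k^{\eta/2}\tau\log^2k)=o(t)$. Therefore, $g(S)-p(S)\leq|S\cap B|+o(t)$ for every $S\subseteq\cN$, which implies
\[
\val(g,-p)\leq\sum_{u\in B}\bar x_u(g,-p)+o(t)\enspace.
\]
On the other hand, the set $Y_0$ of the block $B$ has size $k$, value $k$ and price $1$. Thus, $\val(g,-p)\geq t-2$ by Observation~\ref{obs:guarantee}. We conclude that $\sum_{u\in B}\bar x_u(g,-p)\geq1$. Every element of $B$ costs at least $k^{-1}=\Delta_0$, so the base case follows.

Assume now that the lemma holds for some $q<d$, and let $\Gamma$ and $B$ be as in its statement for $q+1$. Fix a partition of $B$ into blocks $B_1,\dotsc,B_r$ of scale $kr^q$. Let $\Gamma^*$ be obtained from $\Gamma$ by replacing $B$ with these blocks, each at level $h$ and with base price $\pi_q\lambda^{-h}$. By~\eqref{eq:losses}, all the base prices and all the lower bounds on spending in the rest of the proof are at least $k^{-2}$, so Lemma~\ref{lem:step} is applicable throughout.

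Fix $a\in\{1,\dotsc,r\}$, and modify $\Gamma^*$ by giving $B_a$ the level $0$ and the base price $\pi_q$. There are at most $(d-q-1)r+r-1$ other blocks. Hence, by the induction hypothesis, the spending on $B_a$ in the modified configuration is at least $\Delta_q$. We return to $\Gamma^*$ in $h$ steps, each of which increases the level of $B_a$ by one and divides its base price by $\lambda$. Lemma~\ref{lem:step} gives $\sigma_{B_a}(\Gamma^*)\geq\Delta_q(1+2\gamma)^{-h}$. Summing over $a$,
\[
\sigma_B(\Gamma^*)\geq r\Delta_q(1+2\gamma)^{-h}\enspace.
\]
Starting from $\Gamma^*$, we now make $h$ further steps. Each of them decreases the levels of all the blocks $B_1,\dotsc,B_r$ by one and divides their base prices by $\lambda$. We reach a configuration $\Gamma^{**}$ in which these blocks have level $0$ and base price $\pi_{q+1}$. Lemma~\ref{lem:step} with $U=B$ gives
\[
\sigma_B(\Gamma^{**})\geq r\Delta_q(1+2\gamma)^{-2h}=\Delta_{q+1}\enspace.
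\]

Finally, the index by index union of the chains of $B_1,\dotsc,B_r$ is a chain in $B$. With this chain, $\Gamma$ defines the same prices as $\Gamma^{**}$. It also defines the same function, by Observation~\ref{obs:levels}(a) and the outer truncation at $k$. If the partition of $B$ is uniformly random, then by symmetry the union is a uniformly random chain in $B$. Thus, $\sigma_B(\Gamma)$ is the average of $\sigma_B(\Gamma^{**})$ over all partitions, and is at least $\Delta_{q+1}$.
\end{proof}

The two remaining theorems now follow quickly.

\begin{proof}[Proof of Theorem~\ref{thm:spending}]
Let $\Gamma$ consist of a single block $B$ of scale $kr^d$, level $0$ and base price $\pi_d$. Since $r^d\geq k^4$, Lemma~\ref{lem:amplify} and~\eqref{eq:losses} give $\sigma_B(\Gamma)\geq k^2$. However, in every instance $(g,p)$ of $\Gamma$, any $k$ elements of $Y_0$ have value $k$ and a total price of at most $1$. Hence, $\val(g,-p)\geq t-2\geq0$ by Observation~\ref{obs:guarantee}. As $g\leq k$, the spending is at most $k$, which is a contradiction.
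\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Apply Theorem~\ref{thm:spending} with $\mu=1+\eps$ and $\nu=1+\eps+\eps^2$, where $\eps=\gamma/3$. If the solver makes at most $2^{t/k^\eta}$ queries, we obtain $f$, $U$, $p$ and $p'$ as in that theorem. By the law of demand,
\[
(1-1/\mu)\cdot\sigma_U(f,p')\leq(p'-p)\cdot\bar x(f,-p')\leq(p'-p)\cdot\bar x(f,-p)\leq(\nu-1)\cdot\sigma_U(f,p)\enspace.
\]
Thus, $\sigma_U(f,p')\leq(1+\eps)^2\cdot\sigma_U(f,p)\leq(1+\gamma)\cdot\sigma_U(f,p)$, contradicting Theorem~\ref{thm:spending}.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:profiles}}\label{app:profiles}

We first construct one tame function, by adapting the product function $1-(1-a)(1-b)$ familiar from symmetry gap arguments~\cite{DV11,V13}. The functions $\Psi_j$ are then averages of scaled copies of it. Write $(y)_+=\max\{y,0\}$, and let
\[
\kappa(y)=\min\bigl\{y,\;1-\tfrac23(1-\tfrac34y)_+^2\bigr\}\enspace.
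\]

\begin{lemma}\label{lem:gadget}
There is a tame function $K$ such that $K(a,b)=\min\{a+b,1\}$ if $2b\leq a$, and $K(a,b)=\kappa(a+b)$ if $a\leq b$.
\end{lemma}
\begin{proof}
Let $K(a,b)=\min\{a+b,F(a,b)\}$, where
\[
F(a,b)=\begin{cases}
1-\frac32(\frac23-a)_+(\frac23-b)_+&\text{if }a\geq b\enspace,\\[2pt]
1-\frac32(\frac23-\frac{a+b}2)_+^2&\text{if }a\leq b\enspace.
\end{cases}
\]
The function $F$ is continuous and takes values in $[\frac13,1]$. It is piecewise smooth along every line parallel to an axis, and its right partial derivatives are
\[
\frac{\partial F}{\partial a}=\one[a<\tfrac23]\cdot\bigl(1-\tfrac32\min\{b,\tfrac{a+b}2\}\bigr)_+
\qquad\text{and}\qquad
\frac{\partial F}{\partial b}=\bigl(1-\tfrac32\max\{a,\tfrac{a+b}2\}\bigr)_+\enspace.
\]
Both belong to $[0,1]$ and are non-increasing in $a$ and in $b$. Hence, $F$ is tame. Equivalently, the increments of $a+b-F(a,b)$ over axis steps of length $z$ belong to $[0,z]$ and are non-decreasing in the starting point. Composition with the convex, non-decreasing and $1$-Lipschitz map $(\cdot)_+$ preserves this property. Thus, $K=a+b-(a+b-F)_+$ is tame.

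The formula for $a\leq b$ is immediate from the definition. Suppose that $2b\leq a$. If $b\leq\frac13$, then
\[
1\geq F(a,b)\geq F(a,0)=\min\{a+\tfrac13,1\}\geq\min\{a+b,1\}\enspace.
\]
If $b>\frac13$, then $a>\frac23$ and $F(a,b)=1$. In both cases $K(a,b)=\min\{a+b,1\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profiles}]
The function $\kappa$ is concave and non-decreasing. It equals $y$ for $y\leq\frac13$, and equals $1$ for $y\geq\frac43$. Therefore, its right derivative at $y$ is $\Pr[Z>y]$ for some random variable $Z\in[\frac13,\frac43]$. Integrating gives $\kappa(y)=\bE[\min\{y,Z\}]$, and in particular $\bE[Z]=1$. Since $\kappa(1)=\frac{23}{24}<1$, the variable $Z$ is not constant. Hence, $\beta=\bE[\sqrt Z]$ belongs to $(\frac12,1)$.

Let $Z_1,Z_2,\dotsc$ be independent copies of $Z$, and let $W_j=kZ_1\dotsm Z_j$, with $W_0=k$. Define
\[
\psi_j(y)=\bE[\min\{y,W_j\}]\qquad\text{and}\qquad\Psi_j(a,b)=\bE\bigl[W_j\cdot K(a/W_j,b/W_j)\bigr]\enspace.
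\]
Each $\psi_j$ is non-decreasing, concave and $1$-Lipschitz. Each $\Psi_j$ is tame, because tameness is preserved by this scaling and by averaging. Part (a) holds since $\psi_j(y)\leq\bE[\sqrt{yW_j}]=\beta^j\sqrt{ky}$.

For part (b) we use Lemma~\ref{lem:gadget}. If $2b\leq a$, then $\Psi_j(a,b)=\bE[\min\{a+b,W_j\}]=\psi_j(a+b)$. If $2a\leq b$, then
\[
\Psi_j(a,b)=\bE\bigl[W_j\cdot\kappa((a+b)/W_j)\bigr]=\bE[\min\{a+b,W_jZ_{j+1}\}]=\psi_{j+1}(a+b)\enspace.\qedhere
\]
\end{proof}

\section{Proof of Observation~\ref{obs:enumeration}}\label{app:enumeration}

We use the correlation gap inequality of~\cite{CCPV07}: if $g$ is non-negative, monotone and submodular, and a random set $S$ satisfies $\Pr[u\in S]\leq x_u$ for every $u$, then $G(x)\geq(1-e^{-1})\cdot\bE[g(S)]$.

Let $H(x)$ be the maximum of $\bE[g(S)]$ over all such random sets that always have size at most $t$. The solver outputs a maximizer $x$ of $(1-e^{-1})\cdot H(x)+\ell\cdot x$ over $P_k$. This is a linear program of size $n^{O(t)}$. Since $H$ does not depend on $\ell$, adding the optimality conditions for $\ell$ and $\ell'$ gives~\eqref{eq:law}.

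By submodularity and non-negativity, a uniformly random subset of $OPT$ of size $\min\{t,|OPT|\}$ has an expected value of at least $\frac tk\cdot g(OPT)$. Hence, $H(\one_{OPT})\geq\frac tk\cdot g(OPT)$, and
\[
G(x)+\ell\cdot x\geq(1-e^{-1})\cdot H(x)+\ell\cdot x\geq(1-e^{-1})\cdot\tfrac tk\cdot g(OPT)+\ell(OPT)\enspace.
\]

\end{document}
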